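# Two-Copy Quadratic Constraints Are Lossless for the Incremental Gain of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient convex condition for contraction and incremental $\ell_2$ performance of a linear system in feedback with a neural network (NN). The condition applies the two-copy biased quadratic constraints (QCs) of Biertümpfel, Hu, and Seiler on a sliding window of $N$ steps. For every Lipschitz activation function, the resulting bound on the squared gain converges to the exact value at the sharp rate $1/N$. QCs on increments alone converge instead to the gain under worst-case time-varying biases. For ReLU networks we obtain a convergent sequence of semidefinite programs, and an algorithm that finds the squared gain to accuracy $\varepsilon$ in time exponential in $\varepsilon^{-1/2}$. Under the exponential time hypothesis, no algorithm improves this exponent, even if the weights are fixed and only the biases vary. These results concern the gain over all initial states. We show that the gain from rest is uncomputable.

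## I. Introduction

This paper asks whether quadratic constraints (QCs) can determine the incremental $\ell_2$ gain of a dynamical neural network (NN) exactly. The incremental gain is the Lipschitz constant of the map from input sequences to output sequences. Existing bounds [2]–[4] impose QCs on the increments of the activation functions and solve a linear matrix inequality (LMI). These conditions are only sufficient. In non-incremental analysis, conservatism is reduced by multipliers with memory [5], [6]. The classical multipliers of this kind do not preserve incremental positivity [7].

Biertümpfel, Hu, and Seiler [1] recently proposed a different formulation for static NNs. They retain two copies of the network together with the constant input that carries the biases. Extending [8], they characterize all biased QCs for repeated ReLU. They prove a sufficient condition, observe that it is tight on several examples, and note that the construction extends to incremental $\ell_2$ analysis. This leaves open whether the formulation removes all conservatism. The question is harder for a dynamical system, because the state restricts which *sequences* of activation patterns can occur.

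We make three contributions. First, Section IV shows that two-copy QCs with finite memory are lossless. A network is contracting with gain below $\gamma$ if and only if two LMIs certify this for some window length. We also identify exactly what incremental QCs can certify. Second, Section V converts the result for ReLU into ordinary semidefinite programs (SDPs) and an algorithm with two-sided error bounds. Third, Section VI shows that the convergence rate and the running time are essentially optimal, and locates the boundary of computability.

To our knowledge, no lossless multiplier condition was previously known for this problem. The converse theorems in [9] concern a whole set of uncertainties defined by a constraint, whereas our nonlinearity is fixed. The piecewise quadratic conditions in [10] are sufficient conditions. Lee and Dullerud [11] give exact LMIs for linear systems whose switching is constrained by a finite graph. Activation sequences need not have such a description, and indeed they can encode any Turing machine. An exact conic formulation of static NN verification appears in [12].

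The proofs adapt several known ideas. These are the link between incremental gain and linearizations [13], the penalty argument behind the full-block S-procedure [14], the IMS localization formula [15], and the encodings of Turing machines in [16], [17].

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Two copies of a signal are denoted $\bar v$ and $\hat v$. Their difference is $\Delta v=\bar v-\hat v$, and their stack is $v^{\rm s}=(\bar v,\hat v)$.

## II. Problem Formulation

Consider the interconnection

$$
\begin{aligned}
x_{k+1}&=b_x+Ax_k+B_1u_k+B_2w_k,\\
y_k&=b_y+C_1x_k+D_{11}u_k+D_{12}w_k,\\
v_k&=b_v+C_2x_k+D_{21}u_k+D_{22}w_k,\qquad w_k=\Phi(v_k)\in\mathbb R^m.
\end{aligned}\tag{1}
$$

The map $\Phi$ applies a Lipschitz function $\phi:\mathbb R\to\mathbb R$ elementwise. We assume that $w=\Phi(z+D_{22}w)$ has a unique solution for every $z$, and that this solution is Lipschitz in $z$. This is automatic when $D_{22}$ is strictly lower triangular. The model covers recurrent NNs, one-dimensional convolutional NNs, and linear plants with NN controllers.

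**Definition 1.** The network is *contracting* if there are $K\ge1$ and $\rho\in(0,1)$ such that $|\Delta x_k|\le K\rho^k|\Delta x_0|$ for any two trajectories with the same input. Its *incremental gain* $\gamma_\star$ is the smallest $\gamma\in[0,\infty]$ such that

$$
\sum_{k<n}|\Delta y_k|^2\le\gamma^2\sum_{k<n}|\Delta u_k|^2\tag{2}
$$

for every $n$ and any two trajectories with the same initial state.

As in [3], the common initial state is arbitrary. If every state is reachable from rest, then $\gamma_\star$ equals the gain from rest.

We will work with windows of $n$ steps. Let $\xi=(x_0,u_0,\dots,u_{n-1})$, and let $v$ and $w$ stack the signals $v_k$ and $w_k$ for $k<n$. The affine equations in (1) express every $x_k$ and $y_k$ in the window as an affine function of $(\xi,w)$. They also give

$$
v=b+E\xi+Dw,\tag{3}
$$

where $D$ is block lower triangular with diagonal blocks $D_{22}$. We treat $\xi$ and $w$ as free variables, and call the window *true* if $w=\Phi(v)$. By forward substitution, $w=\Phi(z+Dw)$ has a unique solution $w=\Psi(z)$, and $\Psi$ is Lipschitz. Thus a window is true exactly when $w=\Psi(b+E\xi)$.

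## III. Background

### A. Two-Copy Quadratic Constraints

For a symmetric matrix $M$, write

$$
M[v^{\rm s},w^{\rm s}]:=\begin{bmatrix}1\\v^{\rm s}\\w^{\rm s}\end{bmatrix}^\top M\begin{bmatrix}1\\v^{\rm s}\\w^{\rm s}\end{bmatrix}.
$$

**Definition 2.** The matrix $M$ is a *two-copy multiplier* if $M[v^{\rm s},\Phi(v^{\rm s})]\ge0$ for all $v^{\rm s}$. It is an *incremental multiplier* if, in addition, the form depends only on $(\Delta v,\Delta w)$.

The two-copy multipliers form a convex cone that depends only on $\phi$ and the number of channels. For ReLU, this cone is the complete set described by copositivity conditions in [1, Theorem 2].

### B. Sensitivity of Contracting Networks

Suppose that (1) is contracting. The one-step maps are Lipschitz. Hence there is $\kappa\ge1$ such that $(x_k,y_k)$ is $\kappa\rho^k$-Lipschitz in $x_0$ and $\kappa\rho^{k-j}$-Lipschitz in $u_j$ for $j\le k$. In particular, $\gamma_\star\le\kappa/(1-\rho)$.

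The map from $\xi$ to $(y_0,\dots,y_{n-1})$ is differentiable almost everywhere. Write its Jacobian as $[\,O\;\;T\,]$, where $O$ corresponds to $x_0$. The matrix $T$ is block lower triangular, and

$$
\|T\|\le\gamma_\star,\qquad \|T_{kj}\|\le\kappa\rho^{k-j},\qquad \|O_k\|\le\kappa\rho^k.\tag{4}
$$

Set $a:=2\kappa^2/(1-\rho)^2$. The next lemma shows that a difference in initial states is costly only near the start of a window.

**Lemma 1.** For every $n$, any two trajectories of a contracting network satisfy

$$
\sum_{k<n}|\Delta y_k|^2\le a|\Delta x_0|^2+\sum_{k<n}(\gamma_\star^2+a\rho^k)|\Delta u_k|^2,\tag{5}
$$

$$
|\Delta x_n|^2\le a\rho^n|\Delta x_0|^2+a\sum_{k<n}\rho^{n-k}|\Delta u_k|^2.\tag{6}
$$

*Proof.* Let $a_0=\kappa^2/(1-\rho^2)$. By (4), $\|O\|^2\le a_0$, and block $j$ of $T^\top O$ has norm at most $a_0\rho^j$. Therefore

$$
|O\,\delta x+T\delta u|^2\le a_0|\delta x|^2+\gamma_\star^2|\delta u|^2+a_0\sum_j\rho^j\left(|\delta x|^2+|\delta u_j|^2\right).
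$$

This is (5) for the derivative. The right side of (5) is the square of a fixed norm of $\Delta\xi$. A Lipschitz map inherits any almost-everywhere bound on the operator norm of its derivative, so (5) follows.

For (6), apply the Cauchy–Schwarz inequality to $|\Delta x_n|\le\kappa\rho^n|\Delta x_0|+\kappa\sum_{k<n}\rho^{n-k}|\Delta u_k|$. ∎

## IV. Main Results

### A. Motivation

Let $\phi$ be the ReLU. For $g\ge0$, the projection of $e$ onto $[-g,g]$ is

$$
\operatorname{clip}(e,g)=\phi(e+g)-\phi(e-g)-g.
$$

Maxima and minima can also be realized with ReLUs. Consider the network with input $u_k=(e_k,z_k)\in\mathbb R^2$, state $x_k=u_{k-1}$, and equations

$$
\begin{aligned}
p_k&=\operatorname{clip}(e_k,1),\\
d_k&=\operatorname{clip}(p_k-p_{k-1},\,\phi(z_k)),\\
g_k&=\tfrac12\max\{0,\ \min(-z_k,-z_{k-1}),\ \min(z_k,z_{k-1})-2\},\\
y_k&=\operatorname{clip}(p_k-d_k,\,g_k).
\end{aligned}\tag{7}
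$$

Here $p_{k-1}$ is recomputed from the state, and $\phi(z_k)$ has its own neuron. The neurons that form $g_k$ see only $z_k$ and $z_{k-1}$.

For small $e$, the network has three modes. It is a wire, $y_k=e_k$, when $z_{k-1},z_k<0$. It is a delay, $y_k=e_{k-1}$, when $z_{k-1},z_k>2$. Otherwise its output is zero.

At almost every input, each row of $T$ has at most one nonzero entry. The column of $e_k$ contains at most one entry, equal to $1$, because $z_k<0$ and $z_k>2$ are incompatible. The column of $z_k$ contains at most two entries, each of magnitude $1/2$. Hence $\gamma_\star=1$.

Now allow the bias of the neuron $\phi(z_k)$ to vary in time. The network can then change from wire to delay while $g_k=1$. A single input pulse appears twice at the output, and the gain is at least $\sqrt2$. Incremental QCs do not see the biases, so they cannot certify less than $\sqrt2$, whatever their memory. Section VI-A shows that two-copy QCs without memory have the same limitation. We therefore combine two copies with memory.

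### B. Analysis Condition With Memory

Fix a window length $N\ge1$ and define the extended state

$$
\eta_t:=(x_t,u_t,w_t,\dots,u_{t+N-2},w_{t+N-2}).
$$

For $N=1$, this is just $x_t$. Let $V(\Delta\eta)=\Delta\eta^\top P\Delta\eta$, and define the quadratic forms

$$
\begin{aligned}
q_0&:=V(\Delta\eta_0)-c|\Delta x_0|^2-\gamma^2\sum_{k\le N-2}|\Delta u_k|^2,\\
q_1&:=V(\Delta\eta_1)-V(\Delta\eta_0)+|\Delta y_0|^2+\mu|\Delta x_0|^2-\gamma^2|\Delta u_{N-1}|^2.
\end{aligned}
$$

The form $q_0$ is defined on pairs of windows of length $N-1$ and accounts for start-up. The form $q_1$ is defined on pairs of windows of length $N$ and accounts for one shift of the window.

The analysis condition asks for $P\succeq0$, scalars $c,\mu>0$, and two-copy multipliers $M_0,M_1$ such that

$$
q_i+M_i[v^{\rm s},w^{\rm s}]\le0\qquad\text{for all }(\xi^{\rm s},w^{\rm s}),\quad i=0,1.\tag{8}
$$

In (8), $v^{\rm s}$ is given by (3) and $w^{\rm s}$ is free. Thus (8) consists of two LMIs in $(P,c,\mu,\gamma^2,M_0,M_1)$. The matrix $M_1$ plays the role of a finite impulse response multiplier. Let $\gamma_N$ be the infimum of the feasible $\gamma\ge0$, with $\gamma_N=\infty$ if there are none.

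**Theorem 1.** Consider the network (1).

1. If $\gamma_N<\infty$ for some $N$, then the network is contracting and $\gamma_\star\le\gamma_N$.
2. If the network is contracting, then for every $N$ with $4a\rho^N\le1$,

$$
\gamma_\star^2\le\gamma_N^2\le\gamma_\star^2+\frac1N\left(1+\frac{5a^2}{1-\rho}\right).\tag{9}
$$

Consequently, the network is contracting with $\gamma_\star<\gamma$ if and only if $\gamma_N<\gamma$ for some $N$.

*Proof of part 1.* On true windows, (8) gives $q_0\le0$ and $q_1\le0$. Sum the second inequality over the windows starting at $t=0,\dots,n-1$, and add the first. This gives

$$
\sum_{t<n}\left(|\Delta y_t|^2+\mu|\Delta x_t|^2\right)\le c|\Delta x_0|^2+\gamma^2\sum_{k\le n+N-2}|\Delta u_k|^2.
$$

By causality we may set $\Delta u_k=0$ for $k\ge n$, which proves (2).

For equal inputs, let $\Sigma_k=\sum_{t\ge k}|\Delta x_t|^2$. Starting the same argument at time $k$ gives $\Sigma_k\le(c/\mu)|\Delta x_k|^2$. Hence $\Sigma_{k+1}\le(1-\mu/c)\Sigma_k$, and the network is contracting. ∎

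Part 2 is proved in the next two subsections.

### C. A Lossless S-Procedure

The LMIs (8) cannot be strict, since their left sides are nonnegative when two true copies coincide. The usual compactness proof of the full-block S-procedure [14] therefore does not apply. We replace it with an error bound.

**Lemma 2.** Let $q$ be a quadratic form in $(\Delta\xi,\Delta w)$. Suppose that $q\le-\delta|\Delta\xi|^2$ on all pairs of true windows, for some $\delta>0$. Then there is a two-copy multiplier $M$ such that $q+M[v^{\rm s},w^{\rm s}]\le0$ for all $(\xi^{\rm s},w^{\rm s})$, with $v^{\rm s}$ given by (3).

If the hypothesis holds with the same $\delta$ for every offset $b$ in (3), then $M$ can be chosen incremental.

*Proof.* Take any $v$, set $w=\Phi(v)$, and take any $\xi$, not necessarily satisfying (3). Define the residual

$$
r=v-b-E\xi-Dw.
$$

Then $w=\Psi(b+E\xi+r)$. If $\ell$ is the Lipschitz constant of $\Psi$, it follows that $|w-\Psi(b+E\xi)|\le\ell|r|$.

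Do this for both copies. We obtain $\Delta w=\Delta w^\circ+e$, where $\Delta w^\circ$ is the increment of the true windows with data $\bar\xi$ and $\hat\xi$. Moreover,

$$
|\Delta w^\circ|\le\ell\|E\|\,|\Delta\xi|,\qquad |e|\le\ell(|\bar r|+|\hat r|).
$$

Expanding $q$ gives $q\le-\delta|\Delta\xi|^2+C|\Delta\xi||e|+C|e|^2$ for some constant $C$. By Young's inequality, there is $\lambda>0$ such that

$$
Q:=\lambda\left(|\bar r|^2+|\hat r|^2\right)-q(\Delta\xi,\Delta w)\ \ge\ \tfrac\delta2|\Delta\xi|^2\tag{10}
$$

for all $\xi^{\rm s}$, whenever $w^{\rm s}=\Phi(v^{\rm s})$.

Regard $Q$ as a quadratic form in $(1,v^{\rm s},w^{\rm s},\xi^{\rm s})$, and let $Q_\xi$ be its purely quadratic part in $\xi^{\rm s}$. Scaling $\xi^{\rm s}$ to infinity in (10) gives $Q_\xi\ge\frac\delta2|\Delta\xi|^2$. A null vector of $Q_\xi$ therefore has $\Delta\xi=0$, and then also $E\bar\xi=E\hat\xi=0$. Adding such a vector to $\xi^{\rm s}$ does not change $Q$.

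It follows that

$$
M[v^{\rm s},w^{\rm s}]:=\min_{\xi^{\rm s}}Q
$$

is finite for all $(v^{\rm s},w^{\rm s})$. It is a quadratic form in $(1,v^{\rm s},w^{\rm s})$, given by a Schur complement. By (10), $M$ is a two-copy multiplier. When (3) holds for both copies, the residuals vanish, so $M[v^{\rm s},w^{\rm s}]\le Q=-q$.

For the last claim, note that $\lambda$ does not depend on $b$. Given two points of the graph of $\Phi$ and a vector $\Delta\xi$, choose $\hat\xi=0$ and $b=\hat v-D\hat w$. Then $\hat r=0$, and (10) becomes

$$
\lambda|\Delta v-E\Delta\xi-D\Delta w|^2-q\ge\tfrac\delta2|\Delta\xi|^2.
$$

Minimizing the left side over $\Delta\xi$ gives the required incremental multiplier. ∎

The lemma also applies to a static network satisfying our well-posedness assumption, with $q=|\Delta y|^2-\gamma^2|\Delta u|^2$. Thus the condition of [1, Theorem 3], with the unrelaxed complete set, certifies every $\gamma$ above the Lipschitz constant.

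### D. Construction of the Storage Function

It remains to find one quadratic storage function that works for every activation sequence. The idea is to average Lemma 1 over all positions of the window, so that its boundary terms are shared among $N$ steps.

*Proof of Theorem 1, part 2.* For $0\le k<N$, define

$$
\omega_k=\frac1N\left(\gamma_\star^2+\frac1N+a\rho^k+4a^2\rho^{N-k}\right).
$$

Set $\gamma^2=\sum_k\omega_k$ and $\mu=a/N$. Since $a\ge1$, this $\gamma^2$ is at most the right side of (9). Define

$$
V(\Delta\eta_0)=\frac{4a}{N}\sum_{k=0}^{N-1}|\Delta x_k|^2+\sum_{k=0}^{N-2}\left[\frac{N-1-k}{N}|\Delta y_k|^2+\Big(\sum_{j\le k}\omega_j\Big)|\Delta u_k|^2\right].
$$

Every increment in this expression is linear in $\Delta\eta_0$, so it defines a matrix $P\succeq0$.

*The form $q_1$.* The sums telescope to give

$$
Nq_1=\sum_{k<N}|\Delta y_k|^2+4a|\Delta x_N|^2-3a|\Delta x_0|^2-N\sum_{k<N}\omega_k|\Delta u_k|^2.\tag{11}
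$$

On true windows, apply (5), (6), and $4a\rho^N\le1$. The result is

$$
Nq_1\le-a|\Delta x_0|^2-\frac1N\sum_{k<N}|\Delta u_k|^2.
$$

*The form $q_0$.* Regrouping its terms gives

$$
Nq_0=\sum_{n=1}^{N-1}\Big[\sum_{k<n}|\Delta y_k|^2+4a|\Delta x_n|^2\Big]+(4a-Nc)|\Delta x_0|^2-N\sum_{k=0}^{N-2}\Big(\sum_{j>k}\omega_j\Big)|\Delta u_k|^2.
$$

Compare two trajectories by changing first the initial state and then the input. The triangle inequality and Young's inequality give

$$
\sum_{k<n}|\Delta y_k|^2\le\Big(\gamma_\star^2+\frac1{2N}\Big)\sum_{k<n}|\Delta u_k|^2+c'|\Delta x_0|^2,
$$

where $c'$ does not depend on $n$. Insert this bound and (6) into the brackets. Their total coefficient on $|\Delta u_k|^2$ is then

$$
(N-1-k)\Big(\gamma_\star^2+\frac1{2N}\Big)+4a^2\sum_{i=1}^{N-1-k}\rho^i\ \le\ N\sum_{j>k}\omega_j-\frac1{2N}.
$$

Choose $c$ large enough that the coefficient of $|\Delta x_0|^2$ is also negative.

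Both forms now satisfy the hypothesis of Lemma 2, which supplies $M_0$ and $M_1$. ∎

### E. The Limit of Incremental QCs

Replace $b_v$ in (1) by an arbitrary sequence of biases, shared by both copies. If these systems are contracting with common constants, let $\gamma_{\rm bb}$ be the supremum of their gains. Otherwise set $\gamma_{\rm bb}=\infty$. This is a dynamic version of the bias-blind bound of [1]. Let $\gamma_N^{\rm inc}$ be the value of (8) when both multipliers must be incremental.

**Theorem 2.** We have $\gamma_N^{\rm inc}\ge\gamma_{\rm bb}$ for every $N$, and $\gamma_N^{\rm inc}\to\gamma_{\rm bb}$ as $N\to\infty$.

*Proof.* With incremental multipliers, (8) does not involve the biases. The proof of Theorem 1, part 1, then applies to every bias sequence with the same constants. This gives the inequality.

If $\gamma_{\rm bb}<\infty$, then Lemma 1 and the construction in Section IV-D hold uniformly over bias sequences, with $\gamma_{\rm bb}$ in place of $\gamma_\star$. These sequences produce every offset $b$ in (3). The last claim of Lemma 2 therefore supplies incremental multipliers, and (9) holds for $\gamma_N^{\rm inc}$ and $\gamma_{\rm bb}$. ∎

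The difference between Theorems 1 and 2 can be infinite. Consider

$$
y_k=\operatorname{clip}\big(2y_{k-1},\ \phi(\min(-u_{k-1},u_k))\big),
$$

with state $(y_{k-1},u_{k-1})$. The second argument cannot be positive at two consecutive times, so the network forgets its initial state in finitely many steps. Theorem 1 certifies a finite gain. A large bias can keep the second argument positive, so $\gamma_{\rm bb}=\infty$.

## V. Computational Approach

From now on, $\phi$ is the ReLU.

### A. A Convergent Sequence of SDPs

Condition (8) involves copositive cones. We show that they can be avoided without losing convergence.

Let $S$ be a diagonal $0/1$ matrix describing an activation pattern on a window. By well-posedness, $v\mapsto v-D\Phi(v)$ is injective. It agrees with $I-DS$ on an orthant, so $I-DS$ is invertible. The pattern occurs on the polyhedron

$$
\{\xi:\ (2S-I)(I-DS)^{-1}(b+E\xi)\ge0\}.
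$$

On this set, $w$ is affine in $\xi$ with slope $J_S=S(I-DS)^{-1}E$. Call $S$ *realizable* if the polyhedron has nonempty interior. This can be decided by linear programming.

Consider the SDP that minimizes $\gamma^2$ over $P\succeq0$ and $c,\mu>0$, subject to the following conditions for $i=0,1$:

$$
q_i\text{ is convex in }\Delta w,\qquad q_i(\,\cdot\,,J_S\,\cdot\,)\prec0\ \text{ for every realizable }S.\tag{12}
$$

It has $O(2^{mN})$ LMIs, each of order $O(N)$ for a fixed network.

**Proposition 1.** Every solution of (12) extends to a solution of (8). Theorem 1 remains true with the optimal value of this SDP in place of $\gamma_N^2$.

*Proof.* The realizable polyhedra cover the whole space, since their union is closed and dense. Following the segment from $\hat\xi$ to $\bar\xi$ shows that, for true windows, $\Delta w$ is a convex combination of the vectors $J_S\Delta\xi$. Jensen's inequality and (12) give $q_i\le-\delta|\Delta\xi|^2$ for some $\delta>0$. Lemma 2 supplies the multipliers.

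Conversely, consider the forms constructed in Section IV-D. The form $q_0$ is convex in $\Delta w$ because $P\succeq0$, and $q_1$ is convex in $\Delta w$ by (11). Taking both windows in the interior of one polyhedron gives the second condition in (12). ∎

### B. A Faster Two-Sided Bound

Once contraction is established, the gain can be located with shorter windows. Let $L_N$ be the smallest constant for which (2) holds for all $n\le N$. It is the largest value of $\|T\|$ over the realizable patterns of a window of length $N$.

**Theorem 3.** For a contracting network and $N\ge4$,

$$
L_N^2\le\gamma_\star^2\le L_N^2+C/N^2,\tag{13}
$$

where $C$ is computable from $\kappa$ and $\rho$. The gain of a contracting ReLU network with rational data is computable. For fixed $\kappa$ and $\rho$, the value $\gamma_\star^2$ can be found to accuracy $\varepsilon\in(0,1)$ in time $2^{O(m/\sqrt\varepsilon)}$ times a polynomial in the bit size of the data.

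*Proof.* The first inequality is immediate. For the second, let $T$ be a Jacobian on a horizon of any length, and set $G=T^\top T$. By (4), $\|G_{ij}\|\le a\rho^{|i-j|}$.

Let $h=\lfloor N/2\rfloor$. Define $\theta(j)=\sqrt{2/h}\,\sin(\pi j/h)$ for $0\le j\le h$, and $\theta(j)=0$ otherwise. For $t\in\mathbb Z$, let $\Theta_t$ multiply block $j$ of a vector by $\theta(j-t)$. Then $\sum_t\Theta_t^2=I$.

Since $\sum_j(\theta(j+1)-\theta(j))^2\le2\pi^2/h^2$, we have

$$
0\le1-\sum_t\theta(i-t)\theta(j-t)=\frac12\sum_t\big(\theta(i-t)-\theta(j-t)\big)^2\le\frac{\pi^2(i-j)^2}{h^2}.
$$

Bounding the block row and column sums gives

$$
\Big\|G-\sum_t\Theta_tG\Theta_t\Big\|\le\frac{\pi^2a}{h^2}\sum_{d\in\mathbb Z}d^2\rho^{|d|}.\tag{14}
$$

The vector $\Theta_t\delta u$ is supported on times $t+1,\dots,t+h-1$. The principal block of $T$ on times $t+1,\dots,t+N$ has norm at most $L_N$, because the initial state in the definition of $L_N$ is arbitrary. The block that maps this support to all later times has norm at most $\kappa\rho^h/(1-\rho)$. Hence

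$$
|T\Theta_t\delta u|^2\le(L_N^2+a\rho^{2h})\,|\Theta_t\delta u|^2.
$$

Sum over $t$ and use (14). This bounds $\|T\|^2$ by $L_N^2+C/N^2$ on every horizon, which proves (13).

To compute the gain, first search for $n$ such that $\|\partial x_n/\partial x_0\|<1/2$ for all realizable patterns. The search terminates for a contracting network. Together with Lipschitz bounds on the one-step maps, it yields valid constants $\kappa$ and $\rho$. Then choose $N$ of order $\sqrt{C/\varepsilon}$ and evaluate $L_N$. Each of the $2^{mN}$ patterns requires linear programming and one eigenvalue approximation. ∎

## VI. Worst-Case Examples

This section gives analytical examples that match the preceding upper bounds.

### A. Motivating Example Revisited

**Proposition 2.** The network (7) has $\gamma_\star=1$ and $\gamma_N^2\ge1+1/N$ for every $N$.

*Proof.* Give both copies the same constant input $z$, and set $\hat e\equiv0$. The choice $z\equiv-2$ gives the wire mode, and $z\equiv4$ gives the delay mode. In both cases $g_k=1$.

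Suppose that all $N$ values of $\bar e$ stored in $\bar\eta_t$ equal $1/2$. At the stored steps, the neurons forming $d_k$ and $g_k$ have zero increments. All other neurons take the same values in the two modes. Thus $\Delta\eta_t$ is the same vector $\eta^\circ$ in both modes.

In the wire mode, let $\bar e$ step from $0$ to $1/2$ at time zero. Sum $q_1\le0$ over $t=-N+1,\dots,0$. The increment of the extended state moves from $0$ to $\eta^\circ$, so

$$
V(\eta^\circ)+1/4\le N\gamma^2/4.
$$

In the delay mode, let $\bar e$ step from $1/2$ to $0$ at time zero. The same sum gives

$$
-V(\eta^\circ)+N/4\le0.
$$

Adding the two inequalities gives $N\gamma^2\ge N+1$. ∎

Thus the rate in Theorem 1 is sharp for a single fixed network.

### B. Gated Networks

Let $R\subset\mathbb R^d\times\mathbb R^d$ be an *open polyhedral relation*, meaning that

$$
R=\bigcup_i\bigcap_j\{\ell_{ij}>0\}
$$

for finitely many rational affine functions $\ell_{ij}$. A *run* of length $n$ is a sequence $z_0,\dots,z_n$ whose consecutive pairs lie in $R$. Let $\tau(R)$ be the supremum of the lengths of runs.

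Let $g_R$ be a positive rational multiple of $\phi(\max_i\min_j\ell_{ij})$, scaled to be $\frac12$-Lipschitz. This function is positive exactly on $R$. It is a feedforward ReLU network in which the constant terms of the $\ell_{ij}$ affect only the biases. Consider

$$
h_k=\operatorname{clip}\big(e_k,\ g_R(z_{k-1},z_k)\big),\qquad y_k=\tfrac12(h_k+h_{k-1}),\tag{15}
$$

with input $(e_k,z_k)$ and state $(h_{k-1},z_{k-1})$. This network forgets its initial state after two steps.

**Lemma 3.** If $\tau(R)=\infty$, then (15) has $\gamma_\star=1$. If $\tau=\tau(R)$ is finite, then

$$
\gamma_\star^2\le1-\frac1{2(\tau+1)^2}.
$$

*Proof.* Almost everywhere, $\delta h=S\,\delta e+Z\,\delta z$. Here $S$ is a diagonal $0/1$ matrix with $S_{kk}=1$ exactly when $|e_k|<g_R(z_{k-1},z_k)$. The rows of $Z$ vanish where $S_{kk}=1$. The Lipschitz bound on $g_R$ gives $\|Z\|^2\le1/2$. Hence $ZZ^\top\preceq(I-S)/2$.

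Let $F$ be the averaging filter from $h$ to $y$, so that $\|F\|\le1$. Then

$$
\|T\|^2=\|F(S+ZZ^\top)F^\top\|\le\tfrac12+\tfrac12\|FS\|^2\le1.
$$

Along a run of length $n$, a small constant increment in $e$ has squared gain at least $(n-1)/n$. This proves the first claim.

If $\tau$ is finite, then $S$ has at most $\tau$ consecutive ones. Thus $\|FS\|^2$ is at most the top eigenvalue of the tridiagonal matrix of order $\tau$ with diagonal entries $1/2$ and off-diagonal entries $1/4$. That eigenvalue is

$$
1-\sin^2\frac{\pi}{2(\tau+1)}\le1-\frac1{(\tau+1)^2}.\qquad∎
$$

### C. Lower Bounds for All Algorithms

We use three published facts.

- It is undecidable whether a Turing machine halts from every configuration, with arbitrary infinite tape contents allowed [18]. By compactness, this property is equivalent to a uniform bound on the lengths of its computations.
- A fixed nondeterministic multitape machine accepts exactly the satisfiable formulas, in time $n(\log n)^{O(1)}$ for formulas of length $n$ [19].
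- The exponential time hypothesis (ETH) implies that 3-SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [20].

The next lemma is proved in the Appendix.

**Lemma 4.** From a nondeterministic multitape Turing machine, one can construct an open polyhedral relation $R$ and an open polyhedron $Z_{\rm acc}$ with the following properties.

1. The number $\tau(R)$ is finite if and only if the computations of the machine, from arbitrary configurations, have bounded length.
2. For each input word $\sigma$ there is an open polyhedron $Z_\sigma$ such that a run of length $n$ leads from $Z_\sigma$ to $Z_{\rm acc}$ if and only if the machine can accept $\sigma$ in $n$ steps.
3. Only the constant terms defining $Z_\sigma$ depend on $\sigma$, and they are computable in polynomial time. Moreover, $0\notin Z_\sigma$.

**Theorem 4.** The following statements hold for ReLU networks with rational data.

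1. There are fixed weights, and a family of biases with common constants $\kappa,\rho$, for which approximating $\gamma_\star^2$ to accuracy $\varepsilon$ is NEXP-hard when $\varepsilon$ is given in binary. Under ETH, for each $\delta>0$, no algorithm solves this problem in time $2^{O(\varepsilon^{-1/2+\delta})}$ times a polynomial in the bit size.
2. It is undecidable whether $\gamma_\star<1$, even for networks that forget their initial state after two steps. Contraction is also undecidable.
3. There are fixed weights and a family of biases for which the network is contracting, has the origin as an equilibrium under zero input, and has incremental gain from the origin either equal to $0$ or at least $1$. It is undecidable which case holds.

*Proof.* *Part 1.* Fix a machine, and let $\sigma$ be an input word and $H$ a positive integer. Append a clock coordinate $t$ to $z$. Define an open polyhedral relation $R'$ with two kinds of steps:

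- An *ordinary step* requires $(z,z')\in R$, $t>0$, and $t+1/H<t'<1$.
- A *restart* requires $z\in Z_{\rm acc}$ and $z'\in Z_\sigma$.

If the machine accepts $\sigma$ in fewer than $H$ steps, that computation can be repeated indefinitely, so $\tau(R')=\infty$.

If it does not accept $\sigma$, then a run contains at most one restart. The clock allows at most $H-1$ consecutive ordinary steps, so $\tau(R')\le2H-1$.

By Lemma 3, the network (15) built from $R'$ satisfies

$$
\gamma_\star^2=1\qquad\text{or}\qquad\gamma_\star^2\le1-\frac1{8H^2}
$$

in the respective cases. Accuracy $\varepsilon=1/(20H^2)$ distinguishes them. Only the biases depend on $\sigma$ and $H$. The constants $\kappa$ and $\rho$ can be chosen from the weights alone.

For a NEXP-complete language, take $H$ exponential in a polynomial of the input length. The data still have polynomial bit size, which proves NEXP-hardness.

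For 3-SAT with $s$ clauses, take $H=s(\log s)^{O(1)}$. The excluded running time would be $2^{o(s)}$, contrary to ETH. One machine can serve both purposes by branching on its first input symbol.

*Part 2.* By Lemmas 3 and 4, the network (15) built from $R$ has $\gamma_\star<1$ exactly when the computations of the machine have bounded length. This is undecidable.

For contraction, replace $e_k$ in (15) by $h_{k-1}$. If $\tau(R)$ is finite, then $g_R$ vanishes at one of the times $1,\dots,\tau(R)+1$. Two trajectories with the same input agree afterwards, so the network is contracting. If $\tau(R)=\infty$, then for every $n$ a sufficiently small initial difference in $h$ survives unchanged along a run of length $n$. The network is then not contracting.

*Part 3.* Fix a universal machine that accepts whenever it halts. Construct $g_\sigma$ and $g_{\rm acc}$ in the same way as $g_R$, so that they are positive exactly on $Z_\sigma$ and $Z_{\rm acc}$. Consider the network with state $(s_k,z_{k-1})$ and equations

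$$
\begin{aligned}
s_{k+1}&=\max\big\{\min\big(s_k/2,\ g_R(z_{k-1},z_k)\big),\ g_\sigma(z_k)\big\},\\
y_k&=\operatorname{clip}\big(e_k,\ \phi(\min(s_k,g_{\rm acc}(z_{k-1})))\big).
\end{aligned}
$$

For equal inputs and $k\ge1$, we have $|\Delta s_{k+1}|\le|\Delta s_k|/2$. Thus the network is contracting. The origin is an equilibrium because $0\notin Z_\sigma$.

Starting from the origin, $s_k>0$ exactly when a terminal segment of $z_0,\dots,z_{k-1}$ is a run beginning in $Z_\sigma$. If the machine does not halt on $\sigma$, the output is therefore zero for every input. If it halts, a suitable sequence $z$ makes $y_k=e_k$ for small $e_k$ at some time $k$. The gain from the origin is then at least $1$. ∎

Part 1 shows that the exponent $1/2$ in Theorem 3 is optimal under ETH. It also excludes polynomial time unconditionally, since $\mathrm P\ne\mathrm{NEXP}$. Part 2 shows that the window length needed to certify a strict gain bound has no computable upper bound in terms of the data. Part 3 shows that Theorem 3 would fail if Definition 1 fixed the initial state.

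## VII. Conclusion

Two-copy biased QCs with finite memory characterize contraction and incremental gain exactly, using a storage function that is quadratic in the increments. Incremental QCs characterize the same properties under arbitrary time-varying biases. For ReLU networks, the exact gain can be approached by SDPs and computed to any accuracy, with an exponential cost that is unavoidable under ETH.

These results use either the complete multiplier set or the SDP (12). We do not claim that the positive semidefinite plus nonnegative relaxation of copositivity used in [1] is lossless. Continuous-time systems remain to be treated.

## Appendix: Proof of Lemma 4

Represent each tape by two infinite stacks. Identify the tape symbols with digits in a base $B\ge3$, using the digit $1$ for the blank. Unused digits have no transitions. Number the control states by positive integers, and assume that there is one accepting state.

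A stack with digits $a_1,a_2,\dots$ has the value $\sum_ja_jB^{-j}$. A transition changes the control state from $q$ to $q'$. On each stack $i$, it removes a prescribed top digit $a_i$ and pushes a prescribed finite word. It therefore acts on the value of stack $i$ by an increasing rational affine map $f_i$.

Let $z$ consist of a control coordinate $\chi$ and an interval $(\alpha_i,\beta_i)$ for each stack. Define $R$ as the union, over all transitions, of the sets given by

$$
q<\chi<q+1,\qquad q'<\chi'<q'+1,
$$

$$
\frac{a_i}{B}<\alpha_i<\beta_i<\frac{a_i+1}{B},\qquad \alpha_i'<f_i(\alpha_i),\qquad f_i(\beta_i)<\beta_i'\quad\text{for all }i.
$$

Say that $z$ *encloses* a configuration with control state $q$ if $q<\chi<q+1$ and each stack value lies in its interval. Let $Z_\sigma$ consist of the points that enclose the initial configuration on input $\sigma$. Let $Z_{\rm acc}$ consist of the points whose control coordinate indicates acceptance. The initial stack values are rational, with bit size linear in the length of $\sigma$. Since $\chi>1$ on $Z_\sigma$, property 3 follows.

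*Runs give computations.* Suppose that $(z,z')\in R$ and that $z$ encloses a configuration. The inequalities force this configuration to have the control state and top digits required by the chosen transition. Since each $f_i$ is increasing, $z'$ encloses its successor. The first point of any run of positive length encloses some configuration. By induction, the run gives a computation of the same length from any configuration enclosed by its first point. Unused digits are never read in this computation and may be replaced by blanks.

*Computations give runs.* A finite computation reads only finitely many digits, so we may assume that its stacks are eventually blank. Because $B\ge3$, an expansion ending in repeated ones is never a multiple of $1/B$. Every stack value in the computation thus lies strictly inside the interval of its top digit.

Choose $\Lambda$ larger than the slopes of all the maps $f_i$. At step $k$, enclose each stack value in the centered interval of radius $\epsilon\Lambda^k$. For sufficiently small $\epsilon>0$, all the strict inequalities hold along the computation. This gives a run of the same length.

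The two implications prove properties 1 and 2. ∎

## References

[1] F. Biertümpfel, B. Hu, and P. Seiler, "Lipschitz bounds for neural networks using a two-copy linear fractional transformation," arXiv preprint, Oct. 2026.

[2] M. Fazlyab, A. Robey, H. Hassani, M. Morari, and G. J. Pappas, "Efficient and accurate estimation of Lipschitz constants for deep neural networks," *NeurIPS*, 2019.

[3] M. Revay, R. Wang, and I. R. Manchester, "Recurrent equilibrium networks: Flexible dynamic models with guaranteed stability and robustness," arXiv:2104.05942.

[4] Z. Wang, P. Seiler, G. Dullerud, and B. Hu, "Scalable incremental robustness analysis of neural network feedback systems," arXiv:2609.22576.

[5] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Automatic Control*, vol. 42, 1997.

[6] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "Integral quadratic constraints for repeated ReLU," arXiv:2603.17137.

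[7] V. V. Kulkarni and M. G. Safonov, "Incremental positivity nonpreservation by stability multipliers," *IEEE Trans. Automatic Control*, vol. 47, 2002.

[8] S. Vahedi Noori, B. Hu, G. Dullerud, and P. Seiler, "A complete set of quadratic constraints for repeated ReLU and generalizations," arXiv:2407.06888.

[9] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," arXiv:1905.10600.

[10] S. Waitman, P. Massioni, L. Bako, G. Scorletti, and V. Fromion, "Incremental $\mathcal L_2$-gain analysis of piecewise-affine systems using piecewise quadratic storage functions," *IEEE Conf. Decision and Control*, 2016.

[11] J.-W. Lee and G. E. Dullerud, "Optimal disturbance attenuation for discrete-time switched and Markovian jump linear systems," *SIAM J. Control and Optimization*, vol. 45, 2006.

[12] R. Brown, E. Schmerling, N. Azizan, and M. Pavone, "A unified view of SDP-based neural network verification through completely positive programming," arXiv:2203.03034.

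[13] V. Fromion and G. Scorletti, "A theoretical framework for gain scheduling," *Int. J. Robust and Nonlinear Control*, vol. 13, 2003.

[14] C. W. Scherer, "LPV control and full block multipliers," *Automatica*, vol. 37, 2001.

[15] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *J. Computer and System Sciences*, vol. 50, 1995.

[17] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Computer and System Sciences*, vol. 62, 2001.

[18] P. K. Hooper, "The undecidability of the Turing machine immortality problem," *J. Symbolic Logic*, vol. 31, 1966.

[19] C. P. Schnorr, "Satisfiability is quasilinear complete in NQL," *J. ACM*, vol. 25, 1978.

[20] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Computer and System Sciences*, vol. 63, 2001.
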